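# A Short Proof of the Sharp Privacy Guarantees of Compressive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive learning replaces a dataset by a sum of nonlinear features, which can be made differentially private by adding Laplace noise. Chatalic, Schellekens, Houssiau, de Montjoye, Jacques and Gribonval determined the exact privacy level of this mechanism, even when each record contributes only a random subset of its features. We give a short, self-contained proof of their result. One exponential test function gives sharpness for every feature map and every subsampling scheme. For Fourier features, what remains is the constant term of a trigonometric polynomial, and no theorem on diophantine approximation is assumed. The same argument gives the exact privacy level of subsampled Fourier sketches when a record is replaced, a case left open in their work.

## 1 Introduction

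In compressive learning [7], tasks such as clustering, mixture modeling and PCA are solved from a *sketch*, the average of a feature map over the records. Chatalic et al. [4] studied a private version, in which features are randomly masked and then summed with Laplace noise. Their main result is a *sharp* calibration of this noise. For example, with $m$ Fourier features, a noise scale of $\sqrt2\,m/\varepsilon$ gives $\varepsilon$-differential privacy, and for almost all frequencies no smaller scale does. This holds whatever fixed number of features each record keeps.

Sufficiency essentially follows from the triangle inequality, so the work lies in sharpness. In [4], the privacy loss is written as a ratio of two mixtures over the masks of all the records, and an output is constructed that gives equality for all masks at once. The resulting expression is then maximized over records, using a decomposition into $4^m$ phase patterns, a sup–inf lemma over masks, and Kronecker's theorem, which is quoted. We give a shorter route to the same statements.

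**Summary of contributions**

- We give a **self-contained proof of the sharp privacy theorem** of [4], under the same hypotheses. There the result is spread over the generic formula (Lemma 15), the main result for Fourier features (Lemma 18), and Lemmas 7–9, 16, 20 and 22. Theorem 1 below gathers these statements.
- We deduce the **exact privacy level under replacement** for Fourier features with any mask distribution.
- We **correct a side claim** of [4] on quadratic features under replacement. The main theorem is not affected.

**Related Work** Privacy upper bounds for Fourier sketches appeared in [12] and are surveyed in [8]. Similar bounds are used in recent work on private kernel density estimation [11]. We know of no proof of the sharpness statements that differs from the one in [4].

Our tools have precedents. The upper bound uses the triangle and Jensen inequalities, as in [4], and the two-sided form (2) appears in Tětek [13]. Ghazi et al. [6] observed that pure privacy bounds a ratio of moment generating functions in which independent summands cancel. They used this for communication lower bounds in the shuffle model. Our point is that, for masked Laplace sketches, this necessary condition gives the exact privacy level. Finally, Lemma 1 is a form of Kronecker's theorem [10]. Proving it through mean values of high powers is Bohr's idea [2] (see also [9, Chapter XXIII]), and products of nonnegative kernels were used for it by Bohr and Jessen [3]. We claim no novelty for that lemma.

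**Paper outline and reading guide** Sections 2 and 3 contain only definitions. Section 4 states the theorem and gives its entire proof. Section 5 and Appendix A treat other privacy notions, and are not needed for the theorem.

## 2 Sketches and Feature Maps

A dataset is a finite tuple of records from a domain $E$. A feature map $\Phi$ sends $E$ to $\mathbb R^m$ or $\mathbb C^m$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that norms, signs and inner products of vectors refer to real coordinates. Adding a record $x$ changes the sum of features by $\Phi(x)$, so the $L^1$ sensitivity of this sum is
$$\Delta\triangleq\sup_{x\in E}\|\Phi(x)\|_1 .$$
Both maps below are built from a fixed, public matrix $\Omega=[\omega_1,\dots,\omega_m]\in\mathbb R^{d\times m}$.

**Definition 1** (Random Fourier features). Let $E=\mathbb R^d$ and $u\in\mathbb R^m$. With the phases $\theta_j(x)\triangleq\omega_j^Tx+u_j$, set
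$$\Phi(x)_j\triangleq\rho(\theta_j(x))+\mathrm i\,\rho(\theta_j(x)-\pi/2).$$
Here $\rho=\cos$ (unquantized) or $\rho=2^{-1/2}\operatorname{sign}\circ\cos$ (quantized, with signs in $\{\pm1\}$). In both cases $|\Phi(x)_j|=1$. The frequencies are *nonresonant* if, for some $v\in\mathbb R^d$, the numbers $\omega_j^Tv$ are linearly independent over $\mathbb Q$.

**Definition 2** (Random quadratic features). Let $E$ be the closed Euclidean unit ball of $\mathbb R^d$, and set $\Phi(x)_j\triangleq(\omega_j^Tx)^2$.

## 3 Differential Privacy

**Definition 3** (Differential privacy [5]). A mechanism $R$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[R(\mathcal X)\in S]\le e^\varepsilon\,\mathbb P[R(\mathcal Y)\in S]+\delta$$
for every Borel set $S$ and all neighbors $\mathcal X,\mathcal Y$. We write $\varepsilon$-DP when $\delta=0$. Up to reordering, neighbors differ by adding or removing one record in *unbounded* DP (UDP), and by replacing one record in *bounded* DP (BDP).

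The *sharp privacy level* $\varepsilon^*\in[0,\infty]$ is the least $\varepsilon$ for which $R$ is $\varepsilon$-UDP, or $\infty$ if there is none. Its analogue for BDP is denoted $\varepsilon^*_{\mathrm B}$.

## 4 Sharp Guarantees for Private Sketching

A *mask* is a random vector $h\in\{0,1\}^m$ with $\mathbf E h_j=\alpha>0$ for all $j$. Its entries may be dependent. We write $|h|$ for its number of ones and $\Omega_h$ for the matrix of the columns that it selects. The contribution of a record $x$ is
$$V_x\triangleq\alpha^{-1}\,\Phi(x)\odot h,$$
where $\odot$ is the entrywise product. Taking $h=(1,\dots,1)$ gives sketching without subsampling.

**Definition 4** (Noisy subsampled sum [4]). For $b>0$, let
$$R(x_1,\dots,x_n)\triangleq\xi+\alpha^{-1}\sum_{i=1}^n\Phi(x_i)\odot h_i .$$
The $h_i$ are independent copies of $h$. The noise $\xi$ is independent of them, with density proportional to $e^{-\|s\|_1/b}$.

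**Theorem 1** (Chatalic et al. [4]).

**(i)** *For every feature map and every mask distribution,*
$$e^{\varepsilon^*}=\sup_{x\in E}\mathbf E\,e^{\|V_x\|_1/b}.\tag{1}$$
*In particular $\varepsilon^*\ge\Delta/b$, with equality when there is no subsampling.*

**(ii)** *For Fourier features, quantized or not, and masks with $|h|$ constant, $\varepsilon^*\le\sqrt2\,m/b$. If the frequencies are nonresonant, then*
$$\Delta=\sqrt2\,m\qquad\text{and}\qquad\varepsilon^*=\sqrt2\,m/b .$$
*Independent frequencies with densities are almost surely nonresonant.*

**(iii)** *For quadratic features, with $\|\cdot\|_2$ the spectral norm and the maximum taken over the possible masks,*
$$\frac{\|\Omega\|_2^2}{b}\le\varepsilon^*\le\max_h\frac{\|\Omega_h\|_2^2}{\alpha b}.$$
*If $\Omega$ consists of $m/d$ orthonormal bases and the mask selects a fixed number of whole bases, then $\varepsilon^*=m/(db)$.*

### 4.1 Generic Feature Maps

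The idea is to count the records shared by two neighbors as part of the noise. An exponential moment then cancels all of this noise at once.

*Proof of (i).* Fix a dataset $\mathcal Y$ and a record $x$. Let $Z=R(\mathcal Y)$ and $V=V_x$ be independent. Since the masks are i.i.d., the output after adding $x$ has the law of $Z+V$, whatever the order of the records. To obtain (1), we show that $K\triangleq\mathbf E\,e^{\|V\|_1/b}$ is the least $c$ such that the laws of $Z$ and $Z+V$ are each at most $c$ times the other.

Translating the density of $\xi$ by a vector $a$ changes it pointwise by a factor between $e^{-\|a\|_1/b}$ and $e^{\|a\|_1/b}$. Apply this conditionally on all the masks, and average. By independence,
$$\mathbf E\big[e^{-\|V\|_1/b}\big]\,\mathbb P[Z\in S]\;\le\;\mathbb P[Z+V\in S]\;\le\;\mathbf E\big[e^{\|V\|_1/b}\big]\,\mathbb P[Z\in S].\tag{2}$$
The leftmost expectation is at least $1/K$ by Jensen's inequality, so $c=K$ works.

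Conversely, if $c$ works, then $\mathbf E\,g(Z+V)\le c\,\mathbf E\,g(Z)$ for every measurable $g\ge0$. Take $g(s)=e^{t\langle\sigma,s\rangle}$, where $\sigma$ is the sign vector of $\Phi(x)$ and $0<t<1/b$. By independence,
$$\mathbf E\,g(Z)\cdot\mathbf E\,g(V)\le c\,\mathbf E\,g(Z).\tag{3}$$
Since $Z$ is $\xi$ plus a bounded vector and $t<1/b$, we have $0<\mathbf E\,g(Z)<\infty$, so this factor cancels. Masking never reverses a sign, so $\langle\sigma,V\rangle=\|V\|_1$. Hence $\mathbf E\,e^{t\|V\|_1}\le c$, and letting $t\to1/b$ gives $K\le c$.

Finally, $\mathbf E\|V_x\|_1=\|\Phi(x)\|_1$. Jensen's inequality in (1) gives $\varepsilon^*\ge\Delta/b$, with equality when $V_x=\Phi(x)$. ∎

What we use for the two feature maps is the resulting pair of bounds
$$\Delta\;\le\;b\,\varepsilon^*\;\le\;\sup_{x,h}\|V_x\|_1 ,\tag{4}$$
where $h$ ranges over the possible masks. The left side involves no masks, so sharpness requires no further analysis of them.

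### 4.2 Random Fourier Features

We need records whose phases are all close to one given angle.

**Lemma 1.** *For nonresonant frequencies and any $\varphi\in\mathbb R$, there is a sequence of records along which $\theta_j\to\varphi$ modulo $2\pi$ for every $j$.*

*Proof.* Take $v$ as in Definition 1, and set
$$z_j(t)=e^{\mathrm i(\theta_j(tv)-\varphi)},\qquad P(t)=\prod_{j=1}^m\frac{|1+z_j(t)|^2}{4}\qquad(t\in\mathbb R).$$
For $k\ge1$, expand $P^k$ using $|1+z_j|^{2k}=z_j^{-k}(1+z_j)^{2k}$. A monomial $\prod_j z_j^{l_j}$ with $l\ne0$ oscillates at the frequency $\sum_jl_j\,\omega_j^Tv\ne0$, so its mean value is zero. Only the constant term remains:
$$(\sup P)^k\;\ge\;\lim_{L\to\infty}\frac1L\int_0^LP(t)^k\,dt\;=\;\left(4^{-k}\binom{2k}{k}\right)^m\;\ge\;(2k+1)^{-m}.$$
The last step holds because $\binom{2k}{k}$ is the largest of $2k+1$ numbers with sum $4^k$. Taking $k$-th roots and letting $k\to\infty$ gives $\sup P\ge1$. Each factor of $P$ lies in $[0,1]$, so along a maximizing sequence every factor tends to $1$, that is, every $z_j\to1$. ∎

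*Proof of (ii).* A complex number of modulus one has $L^1$ norm at most $\sqrt2$. A constant $|h|$ must equal $\alpha m$, so
$$\|V_x\|_1\le\sqrt2\,|h|/\alpha=\sqrt2\,m .$$
In both variants, a feature is a $2\pi$-periodic function of its phase, which is continuous at $\pi/4$ and equals $(1+\mathrm i)/\sqrt2$ there. For nonresonant frequencies, Lemma 1 with $\varphi=\pi/4$ therefore gives $\Delta\ge\sqrt2\,m$. The claims on $\Delta$ and $\varepsilon^*$ follow from (4).

If nonresonance fails, the first coordinates of the $\omega_j$ satisfy a nontrivial integer relation. Then $\Omega$ lies in a fixed countable union of hyperplanes, which has Lebesgue measure zero. ∎

### 4.3 Random Quadratic Features

*Proof of (iii).* As in [4], $\|\Phi(x)\|_1=\|\Omega^Tx\|_2^2$ and $\|V_x\|_1=\alpha^{-1}\|\Omega_h^Tx\|_2^2$. Hence $\Delta=\|\Omega\|_2^2$, and (4) is the stated pair of bounds. In the orthonormal case, $\Omega\Omega^T=(m/d)I$ and $\Omega_h\Omega_h^T=(\alpha m/d)I$, so both bounds equal $m/(db)$. ∎

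This completes the proof of Theorem 1. To normalize the sum, one may also release the dataset size with independent Laplace noise of scale $1/\varepsilon'$. Density ratios multiply, so the pair is $(\varepsilon^*+\varepsilon')$-UDP.

## 5 Bounded and Approximate Differential Privacy

### 5.1 An Exact Formula for Fourier Features

Sharpness of subsampled Fourier sketches under replacement is left open in [4, Section 5.3 and Table 2]. For Laplace noise, the argument above settles it.

**Lemma 2.** *Consider Fourier features and any mask distribution, and let $T=\sqrt2\,|h|/(\alpha b)$. Then*
$$e^{\varepsilon^*_{\mathrm B}}\le\frac{\mathbf E\,e^{T}}{\mathbf E\,e^{-T}},$$
*with equality for nonresonant frequencies. When $|h|$ is constant, the right side is $e^{2\sqrt2\,m/b}$.*

*Proof.* Neighboring outputs have the laws of $Z+V_x$ and $Z+V_y$, where $Z$ collects the noise and the shared records. Every contribution satisfies $\|V\|_1/b\le T$, so two applications of (2) give
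$$\mathbb P[Z+V_x\in S]\le\mathbf E[e^{T}]\,\mathbb P[Z\in S]\le\frac{\mathbf E\,e^T}{\mathbf E\,e^{-T}}\,\mathbb P[Z+V_y\in S].$$

For the converse, take $g(s)=e^{t\langle\mathbf 1,s\rangle}$, with $\mathbf 1\in\mathbb R^{2m}$ the all-ones vector and $0<t<1/b$. Cancelling $\mathbf E\,g(Z)$ as in (3) gives
$$\mathbf E\,g(V_x)\le e^{\varepsilon^*_{\mathrm B}}\,\mathbf E\,g(V_y).$$
By Lemma 1 with $\varphi=\pi/4$ and $\varphi=5\pi/4$, we can let $\Phi(x)\to\mathbf 1/\sqrt2$ and $\Phi(y)\to-\mathbf 1/\sqrt2$. Letting also $t\to1/b$ yields $\mathbf E\,e^T\le e^{\varepsilon^*_{\mathrm B}}\,\mathbf E\,e^{-T}$. ∎

### 5.2 An Upper Bound for General Noise

For completeness, we recover the generic upper bound of [4, Lemma 23], by the same conditioning argument. For $p\in\{1,2\}$, let
$$Q_p^{\mathrm U}(h)=\alpha^{-1}\sup_x\|\Phi(x)\odot h\|_p,\qquad Q_p^{\mathrm B}(h)=\alpha^{-1}\sup_{x,y}\|(\Phi(x)-\Phi(y))\odot h\|_p .$$

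**Lemma 3.** *In Definition 4, let $\xi$ be any independent noise such that*
$$\mathbb P[\xi+a\in S]\le e^\varepsilon\,\mathbb P[\xi\in S]+\delta$$
*for all Borel $S$ and all $a$ with $\|a\|_p\le\max_hQ_p^{\mathrm U}(h)$. Then $R$ is $(\varepsilon,\delta)$-UDP. The same holds for BDP with $Q_p^{\mathrm B}$.*

*Proof.* Give corresponding records of the two neighbors the same mask. Conditionally on the masks, the noiseless sums differ by such a vector $a$. Apply the hypothesis to a translate of $S$, and average over the masks. ∎

For Gaussian noise and $p=2$, the hypothesis is the usual calibration condition of the Gaussian mechanism, solved optimally in [1].

**Summary** Table 1 lists the sensitivities. The Fourier upper bounds follow from $|\Phi(x)_j|=1$ and the triangle inequality. The limits $\pm\mathbf 1/\sqrt2$ in the proof of Lemma 2 attain them. The quadratic entries restate the definitions.

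| Features | $p=1$ | $p=2$ |
|---|---|---|
| Fourier, $\alpha Q_p^{\mathrm U}(h)$ | $\le\sqrt2\,\lvert h\rvert$ | $=\sqrt{\lvert h\rvert}$ |
| Fourier, $\alpha Q_p^{\mathrm B}(h)$ | $\le2\sqrt2\,\lvert h\rvert$ | $\le2\sqrt{\lvert h\rvert}$ |
| Quadratic, $\alpha Q_p^{\mathrm U}(h)$ | $=\lVert\Omega_h\rVert_2^2$ | $=\sup_{x\in E}\big(\sum_jh_j(\omega_j^Tx)^4\big)^{1/2}$ |

Table 1: Sensitivities for a fixed mask. Every inequality is an equality for nonresonant frequencies. For quadratic features under replacement, see Appendix A.

## 6 Discussion and Perspectives

**What has been simplified** The cancellation in (3) replaces the ratio of mixtures and the extremal output of [4, Appendix C.1]. Inequality (2) treats addition and removal together. The bounds (4) make the sup–inf lemma of [4, Lemma 17 and Appendix C.2] unnecessary. Aiming at the single phase $\pi/4$ removes the decomposition into phase patterns. Lastly, the two results quoted there, Kronecker's theorem and the almost sure nonresonance, are proved here in the form needed, in one paragraph each.

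**What cannot be removed** For unquantized features, $\Delta=\sqrt2\,m$ holds exactly when all phases can simultaneously approach $\pi/4$ modulo $\pi/2$. Any proof of sharpness therefore establishes a statement of the kind in Lemma 1. Some hypothesis on the frequencies is also necessary, since the phases $x$ and $2x$ cannot both approach this set.

**Perspectives** We have not revisited the utility analysis of [4, Section 6]. Our sharpness argument is also specific to $\delta=0$, because approximate privacy does not control unbounded test functions. It does not decide when Lemma 3 is sharp for subsampled Gaussian sketches.

## A Quadratic Features under Replacement

Lemmas 19, 21 and 25 of [4] assert that $Q_p^{\mathrm B}=Q_p^{\mathrm U}$ for quadratic features, and Tables 1 and 2 there rely on this. The identity is false in general.

Take $d=m=2$ and $\Omega=I$, without subsampling. Then $Q_1^{\mathrm U}=Q_2^{\mathrm U}=1$. The basis vectors give $\Phi(e_1)-\Phi(e_2)=(1,-1)$, so $Q_1^{\mathrm B}\ge2$ and $Q_2^{\mathrm B}\ge\sqrt2$. With $b=1/\varepsilon$, the output densities for the datasets $(e_1)$ and $(e_2)$ have ratio $e^{2\varepsilon}$ at the point $(1,0)$. The mechanism is therefore not $\varepsilon$-BDP.

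The following bounds hold for every $\Omega$ and can be used in Lemma 3:
$$Q_1^{\mathrm B}(h)\le2\,Q_1^{\mathrm U}(h),\qquad Q_2^{\mathrm B}(h)\le\sqrt2\,Q_2^{\mathrm U}(h).$$
The first is the triangle inequality. The second holds because $\|a-a'\|_2^2\le\|a\|_2^2+\|a'\|_2^2$ for vectors with nonnegative entries. The example attains both constants.
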